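# Second-order accuracy of constrained maximum likelihood for Gaussian processes with inequality constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The covariance parameters of a bounded, monotone or convex Gaussian process can be estimated with the ordinary likelihood or with the constrained one. López-Lopera et al. (2018) proved that both estimators inherit consistency, and Bachoc et al. (2019) showed in specific models that they share one Gaussian limit. We determine the next order, at which they differ, for regular multiparameter models under fixed-domain asymptotics. First, we prove that the probability of the constraints is continuously differentiable in the parameters. Second, we show that the constraints add an explicit term to the bias and to the distribution function of the ordinary estimator. Third, we show that the constrained estimator removes exactly this term. The results apply to variance estimation for general kernels, including the squared exponential, and to joint estimation in separable and anisotropic Matérn models.

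## 1 Introduction

Gaussian process (GP) emulators are often built for responses that are known to be bounded, monotone or convex. Such knowledge can be included by conditioning the GP $Y$ to lie in a set $\mathcal E$ of admissible functions (Maatouk and Bay, 2017). There are then two natural estimators of the covariance parameter $\theta$. The maximum likelihood estimator (MLE) ignores the constraints. The constrained maximum likelihood estimator (CMLE) maximises the density of the observations given $Y\in\mathcal E$.

López-Lopera et al. (2018, Propositions 5.1 and 5.2) introduced the CMLE. They proved that fixed-domain consistency of likelihood estimation carries over to both estimators given $Y\in\mathcal E$. Bachoc et al. (2019), the closest work to ours, obtained limit distributions for a variance parameter and for the microergodic parameter of the isotropic Matérn model in dimension at most three, with an extension to Wendland models. Both estimators have the Gaussian limit of the unconstrained problem. Without constraints, the first-order theory (Ying, 1993; Loh, 2005; Kaufman and Shaby, 2013) has recently been extended to many more models (Castruccio, 2026; Qaqish et al., 2026; Simas and Wallin, 2026).

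These results do not separate the two estimators. Yet the simulations of López-Lopera et al. (2018) and Bachoc et al. (2019) indicate that the CMLE is better centred under bound constraints. We prove an expansion that accounts for this. Let $\theta^*$ be the true parameter, $I_n$ the Fisher information of the unconstrained model, and $p(\theta)=P_\theta(Y\in\mathcal E)$. Set

$$
\begin{gathered}
W_n=I_n^{1/2}(\hat\theta_{\rm MLE}-\theta^*),\qquad W_n^c=I_n^{1/2}(\hat\theta_{\rm CMLE}-\theta^*),\\
\varepsilon_n=\lambda_{\min}(I_n)^{-1/2},\qquad b_n=I_n^{-1/2}\nabla\log p(\theta^*).
\end{gathered}\tag{1}
$$

Write $\phi$ and $\Phi$ for the standard normal density and distribution function. Our main result is that, uniformly over unit vectors $a$ and $x\in\mathbb R$,

$$
\begin{aligned}
P(a^\top W_n\le x\mid Y\in\mathcal E)&=P(a^\top W_n\le x)-\phi(x)\,a^\top b_n+o(\varepsilon_n),\\
P(a^\top W_n^c\le x\mid Y\in\mathcal E)&=P(a^\top W_n\le x)+o(\varepsilon_n),
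\end{aligned}
$$

where $P(a^\top W_n\le x)=\Phi(x)+O(\varepsilon_n)$. We also obtain the biases and the leading term of $\hat\theta_{\rm CMLE}-\hat\theta_{\rm MLE}$. Consistency and joint asymptotic normality, with a Berry–Esseen rate, are consequences. Stationarity is not needed, and the parameters may converge at different rates. We do require regularity conditions under which every estimated parameter is microergodic.

Several ideas in the proofs are classical. The stability of Gaussian limits under conditioning is the mixing property of Rényi (1958). Landers and Rogge (1986) gave second-order expansions for conditioned sums of independent variables, for events that are approximated quickly by the first summands. Here the geometry of $\mathcal E$ replaces that assumption. Our use of Stein's equation to identify an exact correction follows Nourdin and Peccati (2009). Conditioning along a Cameron–Martin direction is the stratification method (Davydov et al., 1998).

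Section 2 describes the model. Section 3 states and proves the expansions, Section 4 applies them to standard covariance families, and Section 5 concludes. The supporting lemmas are in the appendices.

## 2 Gaussian processes and likelihoods under inequality constraints

### 2.1 Inequality constraints

Let $\mathbb X=[0,1]^d$ and $\mathbb B=C^\kappa(\mathbb X)$, with norm $\|\cdot\|$, for an integer $\kappa\ge0$. Let $\Theta$ be a compact convex subset of a Euclidean space, with $\theta^*$ in its interior. Under $P_\theta$, $Y$ is a zero-mean GP with paths in $\mathbb B$ and covariance function $k_\theta$. We write $P$, $E$ and $k$ when $\theta=\theta^*$. The reproducing kernel Hilbert space of $k$ is $\mathbb H\subset\mathbb B$. Euclidean and Hilbert norms are denoted by $|\cdot|$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

**Condition 2.1.** We have $\mathcal E=\{f\in\mathbb B: G_j(f)\ge0,\ j=1,\dots,J\}$, where each $G_j$ is 1-Lipschitz. There exist $g_0,\dots,g_J\in\mathbb H$ such that, for $j=1,\dots,J$,
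$$G_j(g_0)>0,\qquad G_j(f+tg_j)\ge G_j(f)+t\quad(f\in\mathbb B,\ t\ge0).$$

Boundedness, monotonicity and convexity are described by positive multiples of
$$\inf f-y_-,\qquad y_+-\sup f,\qquad \inf\partial_if,\qquad\inf\lambda_{\min}(\nabla^2f).$$
These functionals increase in the directions $1$, $-1$, $x_i$ and $|x|^2$ respectively, and in all nearby directions. If $\mathbb H$ is dense in $\mathbb B$, Condition 2.1 therefore holds for any finite combination of these constraints that some function satisfies strictly.

The space $\mathbb H$ is dense whenever $k\neq0$ is stationary with a spectral density. Indeed, the Fourier transform of a continuous linear functional that annihilates $\mathbb H$ vanishes on a set of positive measure. It is analytic, so the functional is zero.

### 2.2 Unconstrained and constrained likelihoods

We observe $\mathbf Y_n=(Y(x_1),\dots,Y(x_n))^\top$. The design may change with $n$, and its fill distance is $h_n=\sup_{x\in\mathbb X}\min_i|x-x_i|$. The covariance matrix $R_\theta$ of $\mathbf Y_n$ is assumed invertible. Let $\mathcal L_n$ be the Gaussian log-likelihood, and put
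$$q(\theta)=P_\theta(Y\in\mathcal E\mid\mathbf Y_n),\qquad \mathcal L_n^c=\mathcal L_n+\log q-\log p .$$
The MLE and the CMLE are any measurable maximisers over $\Theta$ of $\mathcal L_n$ and $\mathcal L^c_n$. We write $F=\mathbf 1_{Y\in\mathcal E}$, $p_*=p(\theta^*)$, $P_c=P(\cdot\mid Y\in\mathcal E)$ and $E_c=E(\cdot\mid Y\in\mathcal E)$.

Let $M_\theta=R_{\theta^*}^{-1/2}R_\theta R_{\theta^*}^{-1/2}$. With $\|\cdot\|_F$ the Frobenius norm, the Fisher information satisfies
$$|v|_n^2:=v^\top I_nv=\tfrac12\|\partial_vM_{\theta^*}\|_F^2 .$$
Below, $\Theta'$ is a bounded convex open neighbourhood of $\Theta$, and $\preceq$ is the positive semidefinite order on kernels.

**Condition 2.2.** On $\Theta'$, the map $\theta\mapsto k_\theta(x,x')$ is smooth, $k_\theta\succeq ck$, and $-C_\alpha k\preceq\partial_\theta^\alpha k_\theta\preceq C_\alpha k$ for every multi-index $\alpha$.

**Condition 2.3.** We have $\varepsilon_n\to0$. For $n$ large, all $\theta\in\Theta'$, all $v$ and all $\alpha$,
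$$\|M_\theta-\mathrm{Id}\|_F\ge c|\theta-\theta^*|_n,\qquad\|\partial_v\partial^\alpha M_\theta\|_F\le C_\alpha|v|_n .$$

**Condition 2.4.** The Kriging error $\eta_n=E\|Y-E(Y\mid\mathbf Y_n)\|$ satisfies $\eta_n|\log\varepsilon_n|^\gamma\to0$ for every $\gamma>0$.

The last condition asks little more than denseness. Suppose that the paths are in the Hölder space $C^{\kappa,\tau}$ for some $\tau\in(0,1)$. By Jensen's inequality and Fernique's theorem, the Kriging residual has a bounded expected $C^{\kappa,\tau}$ norm. It vanishes on the design, so interpolation between $C^0$ and $C^{\kappa,\tau}$ gives $\eta_n\le Ch_n^{\tau^2/(\kappa+\tau)}$. Condition 2.2 gives $\varepsilon_n\ge cn^{-1/2}$. It is thus enough that $h_n$ decrease faster than every negative power of $\log n$.

### 2.3 Gaussian representation and notation

Let $\xi$ be an isonormal process on $\mathbb H$ such that $Y=\sum_i\xi(e_i)e_i$ for an orthonormal basis $(e_i)$. For a bounded operator $T$ on $\mathbb H$, the series $T\xi=\sum_i\xi(e_i)Te_i$ converges in $\mathbb B$. The ideal property of Gaussian series and the equivalence of their moments (Hytönen et al., 2017, Chapters 6 and 9) give

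$$\big(E\|ST\xi\|^r\big)^{1/r}\le C\sqrt r\,\|T\|_{\rm op}\,E\|S\xi\|\qquad(r\ge1).\tag{2}$$

Let $\Pi_n$ be the orthogonal projection onto $\mathbb H_n=\operatorname{span}\{k(x_i,\cdot)\}$, and let $Q_n=\mathrm{Id}-\Pi_n$. Then $\eta_n=E\|Q_n\xi\|$. We identify $\mathbb H_n$ with $\mathbb R^n$ so that $\Pi_n\xi$ is the standard Gaussian vector $z=R_{\theta^*}^{-1/2}\mathbf Y_n$.

By Condition 2.2, $k_\theta(x,x')=\langle K_\theta k(x,\cdot),k(x',\cdot)\rangle$ for a self-adjoint operator $K_\theta$ with spectrum in $[c,C]$. This operator is smooth in $\theta$ with bounded derivatives, and its compression to $\mathbb H_n$ is $M_\theta$. Let $S_\theta$ be the Schur complement of $M_\theta$ in $K_\theta$. It acts on $\mathbb H_n^\perp$ and also has spectrum in $[c,C]$. Define
$$T_\theta=Q_nK_\theta M_\theta^{-1}\Pi_n+(S_\theta^{1/2}-\mathrm{Id})Q_n,\qquad Y_\theta=Y+Q_nT_\theta\xi .$$
Then $T_{\theta^*}=0$, and all derivatives of $T_\theta$ are bounded uniformly in $n$. The Kriging formulas read

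$$q(\theta)=P(Y_\theta\in\mathcal E\mid z).\tag{3}$$

Apply (2) to the derivatives of $T_\theta$, and then Sobolev's inequality on $\Theta$. This gives a $C^1$ version of $\theta\mapsto Y_\theta$ with

$$\Big(E\sup_{\Theta}\|\nabla_\theta Y_\theta\|^r\Big)^{1/r}\le C\sqrt r\,\eta_n .\tag{4}$$

Since $\mathcal E$ is closed, (3) also shows that $q$ is upper semicontinuous.

We often drop the index $n$, and we put $\lambda=(\log\varepsilon)^2$. An event is *negligible* if its probability is $O(\varepsilon^s)$ for every $s$. We write $V=\tilde O(t)$ if $\{|V|>\lambda^Ct\}$ is negligible for some $C$. This holds if $\|V\|_{L^r}\le Cr^Ct$ for all $r\geq1$, by Markov's inequality with $r=\lambda$. We use the local coordinate $u=I_n^{1/2}(\theta-\theta^*)$, and write $q(u)$, $p(u)$, $T_u$, $Y_u$ and $\ell(u)=\mathcal L_n(\theta)-\mathcal L_n(\theta^*)$. The image $\mathcal U$ of $\Theta$ is convex and contains the ball $|u|\le c/\varepsilon$.

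A *diffuse form* is a variable $\frac12(z^\top Az-\operatorname{tr}A)$, where $A$ is symmetric, $\|A\|_F\le C$ and $\|A\|_{\rm op}\le C\varepsilon$. We extend $A$ by zero on $\mathbb H_n^\perp$. Let $\mathcal P$ be the class of polynomials, with bounded degree and coefficients, in a bounded number of diffuse forms. By hypercontractivity, its elements are $\tilde O(1)$ and bounded in every $L^r$. If $\Pi$ is an orthogonal projection of rank $m$, then $\|\Pi A\|_F\le C\sqrt m\,\varepsilon$. Hence

$$\big(E|\Pi\nabla_zV|^4\big)^{1/4}\le C\sqrt m\,\varepsilon\qquad(V\in\mathcal P).\tag{5}$$

For a vector field $w=T\xi$ with $T$ of finite rank, $\partial_w$ denotes the derivative along $w$, and $\delta(w)=\langle T\xi,\xi\rangle-\operatorname{tr}T$. Gaussian integration by parts reads $E[\Psi\delta(w)]=E[\partial_w\Psi]$.

Finally, $\psi=\psi_x$ is the bounded solution of Stein's equation

$$\psi'(t)-t\psi(t)=\mathbf 1_{t\le x}-\Phi(x).\tag{6}$$

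It equals $\Phi(t\wedge x)(1-\Phi(t\vee x))/\phi(t)$ and satisfies $|\psi|,|\psi'|\le1$ (Chen et al., 2011, Lemmas 2.2 and 2.3). Direct integration gives $\int\psi\phi=\phi(x)$.

## 3 Second-order asymptotic properties

Proposition 3.1 shows that $b_n$ in (1) is well defined. Proposition 3.2 treats the MLE and Proposition 3.3 the CMLE. The proofs use the lemmas of Appendix A.

### 3.1 Probability of the constraints

The measures $P_\theta$ are typically mutually singular, so $p$ cannot be differentiated through a density.

**Proposition 3.1.** *Assume Conditions 2.1 and 2.2, and that $\eta_n\to0$. Then $p$ is positive and $C^1$ on $\Theta'$, and*
$$\big|E_c[\nabla\mathcal L_n(\theta^*)]-\nabla\log p(\theta^*)\big|\le C\eta_n .$$

*Proof.* The set $\mathcal E$ contains a ball around $g_0$, and $\mathbb H$ is the Cameron–Martin space of every $P_\theta$. Hence $p>0$.

Let $p_n(\theta,\theta')=E_\theta[q(\theta')]$. By (3), this equals $P(L_{\theta,\theta'}\xi\in\mathcal E)$, where
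$$L_{\theta,\theta'}=(\mathrm{Id}+Q_nT_{\theta'})(M_\theta^{1/2}\Pi_n+Q_n).$$
The block triangular operator $L_{\theta,\theta}$ has a uniformly bounded inverse, and $p_n(\theta,\theta)=p(\theta)$. Lemma A.1 and (2) give
$$|p_n(\theta,\theta')-p(\theta)|\le C\eta_n|\theta-\theta'| .$$
Since $0\le q\le1$, we can expand $p_n(\cdot,\theta')$ by differentiating the Gaussian density of $\mathbf Y_n$. With $s_n(\theta')=E_{\theta'}[F\,\nabla\mathcal L_n(\theta')]$, we obtain
$$|p(\theta)-p(\theta')-s_n(\theta')^\top(\theta-\theta')|\le C\eta_n|\theta-\theta'|+C_n|\theta-\theta'|^2,$$
where $C_n$ depends only on $n$. Compare two indices $n,m$ and let $\theta\to\theta'$ in any direction. This gives $|s_n-s_m|\le C(\eta_n+\eta_m)$ on $\Theta'$. So $s_n$ has a limit $s$, with $|s_n-s|\le C\eta_n$.

The same inequality now shows that the difference quotients of $p$ converge locally uniformly to the components of $s$. These quotients are continuous. Thus $p$ is $C^1$ and $\nabla p=s$. Dividing by $p_*$ gives the stated bound. ∎

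### 3.2 Maximum likelihood

**Proposition 3.2.** *Assume Conditions 2.1–2.3, and that $\eta_n\to0$. Uniformly over unit vectors $a$ and $x\in\mathbb R$, we have $P(a^\top W_n\le x)=\Phi(x)+O(\varepsilon_n)$ and*

$$P_c(a^\top W_n\le x)=P(a^\top W_n\le x)-\phi(x)\,a^\top b_n+o(\varepsilon_n).\tag{7}$$

*Moreover, $E_c[W_n]=E[W_n]+b_n+o(\varepsilon_n)$.*

*Proof.* Let $\Delta=\nabla\ell(0)$. Lemma A.5 gives the first claim. By Lemmas A.4 and A.5, we may replace $a^\top W$ by $U=a^\top\Delta+\varepsilon V$, where
$$a^\top\Delta=\delta(w),\qquad w=\tfrac12Az,\qquad\|A\|_{\rm op}\le C\varepsilon,\qquad\partial_wU=1+\varepsilon V',$$
and $V,V'\in\mathcal P$. Proposition 3.1 gives

$$E[F\,a^\top\Delta]=p_*\,a^\top b_n+o(\varepsilon).\tag{8}$$

Lemma A.6 gives $\operatorname{Cov}(V,F)\to0$, and the expansion of the mean follows.

For (7), fix $m$ and use the projections associated with the design of size $m$. Split $w=w'+w''$, with $w'=\Pi_mw$ and $w''=Q_mw$. By (2), $E\|w''\|\le C\varepsilon\eta_m$, where $C$ does not depend on $m$. Equation (6) becomes
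$$
\begin{aligned}
\mathbf 1_{U\le x}-\Phi(x)={}&\big[\partial_{w''}\psi(U)-\psi(U)\delta(w'')\big]+\psi'(U)\,\partial_{w'}U\\
&-\varepsilon\big[\psi'(U)V'+\psi(U)V\big]-\psi(U)\delta(w').
\end{aligned}
$$
We multiply by $F-p_*$, take expectations, and treat the four terms as $n\to\infty$.

The first term has mean zero. By Lemma A.2, its contribution is at most $C\varepsilon\eta_m$ in absolute value.

The second contributes $O(\varepsilon^2)$ by (5), since $|\partial_{w'}U|\le|\Pi_m\nabla_z U|\,|\Pi_mw|$.

In the third, write $\psi'(U)=U\psi(U)+\mathbf 1_{U\le x}-\Phi(x)$ and replace the indicator by a linear ramp of width $\tau$. By Lemma A.5, the bracket changes by at most $C(\tau+\varepsilon)^{1/2}$ in $L^1$. By Lemma A.6, the covariance of the new bracket with $F$ tends to zero. As $\tau$ is arbitrary, the contribution is $o(\varepsilon)$.

For the fourth, let $e_1,\dots,e_m$ be an orthonormal basis of $\mathbb H_m$. Then
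$$\delta(w')=\tfrac12\sum_{i\le m}\big(\xi(e_i)\xi(Ae_i)-\langle Ae_i,e_i\rangle\big).$$
So $\delta(w')/\varepsilon$ is centred, is bounded in $L^4$, and depends on at most $2m$ linear forms. Lemma A.6 gives
$$E[\psi(U)\delta(w')(F-p_*)]=E[\psi(U)]\,E[F\delta(w')]+o(\varepsilon).$$
Here $E[\psi(U)]=\phi(x)+o(1)$. By Lemma A.2 with $\Psi=1$, the quantity $E[F\delta(w')]$ differs from (8) by at most $C\varepsilon\eta_m$.

Altogether,
$$\limsup_{n\to\infty}\ \sup_{a,x}\ \varepsilon^{-1}\big|\operatorname{Cov}(\mathbf 1_{U\le x},F)+p_*\phi(x)\,a^\top b_n\big|\le C\eta_m .$$
Let $m\to\infty$ and divide by $p_*$. ∎

### 3.3 Constrained maximum likelihood

**Proposition 3.3.** *Assume Conditions 2.1–2.4. Then*

$$E_c|W_n^c-W_n+b_n|=o(\varepsilon_n).\tag{9}$$

*Moreover, $E_c[W_n^c]=E[W_n]+o(\varepsilon_n)$ and, uniformly over unit vectors $a$ and $x\in\mathbb R$,*

$$P_c(a^\top W^c_n\le x)=P(a^\top W_n\le x)+o(\varepsilon_n).\tag{10}$$

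The difficulty comes from paths near the boundary of $\mathcal E$, for which $q$ is not close to one. Their probability need not be $o(\varepsilon_n)$, so they cannot be discarded.

*Proof.* Put $\tilde W=W-b_n$, $D=|W^c-\tilde W|$ and $\tilde\ell=\ell-\log p$. Lemma A.4 provides a $z$-measurable event $\mathcal G$, whose complement is negligible under $P_c$, with two properties. On $\mathcal G$, the points $W,\tilde W,W^c$ lie in a ball $|u|\le\lambda^{C_0}$. On $\mathcal G$, we also have $\nabla^2\ell=-\mathrm{Id}+O(\lambda^C\varepsilon)$ throughout this ball.

Since $\nabla\ell(W)=0$ on $\mathcal G$, we get $\nabla\ell(\tilde W)=b_n+O(\lambda^C\varepsilon^2)$. By Proposition 3.1, $\nabla_u\log p=b_n+o(\varepsilon)$ uniformly on the ball. So there is a deterministic sequence $\gamma_n\to0$ such that, on $\mathcal G$ and for $u$ in the ball,

$$\tilde\ell(u)-\tilde\ell(\tilde W)\le\gamma_n\varepsilon|u-\tilde W|-\tfrac13|u-\tilde W|^2 .\tag{11}$$

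Let $\rho_0=\varepsilon\max(12\gamma_n,\eta^{1/4},\varepsilon)=o(\varepsilon)$. The point $W^c$ maximises $qe^{\tilde\ell}$. If $D>\rho_0$, then (11) gives

$$q(W^c)\ge e^{D^2/4}q(\tilde W)\ge(1+D^2/4)\,q(\tilde W).\tag{12}$$

Let $\omega(\rho)$ be the bound of Lemma A.7 on the oscillation of $q$ over $|u-\tilde W|\le\rho$. We shall use that $E[F\mathbf 1_{\mathcal A}]=E[q(0)\mathbf 1_{\mathcal A}]$ for every $z$-measurable event $\mathcal A$.

On $\mathcal N=\mathcal G\cap\{q(\tilde W)<q(0)/2\}$, we have $q(0)\le2\omega(\lambda^{C_0})$. Lemma A.7 gives

$$P_c(\mathcal N)+E_c[D\mathbf 1_{\mathcal N}]\le\lambda^C\varepsilon\eta+O(\varepsilon^2)=o(\varepsilon).\tag{13}$$

For $\rho=2^i\rho_0$ with $i\ge0$, let $\mathcal A_\rho=(\mathcal G\setminus\mathcal N)\cap\{\rho<D\le2\rho\}$. Only $O(\lambda)$ of these events are non-empty. On $\mathcal A_\rho$, (12) gives $q(0)\le8\rho^{-2}\omega(2\rho)$. Since $\rho\ge\varepsilon^2$ and $\varepsilon/\rho\le\eta^{-1/4}$, Lemma A.7 yields

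$$E_c[D\mathbf 1_{\mathcal A_\rho}]\le\lambda^C\varepsilon\eta\,\frac{\rho+\varepsilon}{\rho}+O(\varepsilon^2)\le\lambda^C\varepsilon\eta^{3/4}+O(\varepsilon^2),\tag{14}$$

$$P_c\big(\mathcal A_\rho,\ |a^\top\tilde W-x|\le2\rho\big)\le\lambda^C\varepsilon\eta\,\frac{(\rho+\varepsilon)^2}{\rho^2}+O(\varepsilon^2)\le\lambda^C\varepsilon\eta^{1/2}+O(\varepsilon^2).\tag{15}$$

By Condition 2.4, both bounds sum over $\rho$ to $o(\varepsilon)$. Lemma A.4 shows that $E_c[D^2]$ is bounded, so the complement of $\mathcal G$ contributes $o(\varepsilon)$ to $E_c[D]$. Thus (13) and (14) prove (9). The statement on the mean follows from Proposition 3.2.

The events $\{a^\top W^c\le x\}$ and $\{a^\top\tilde W\le x\}$ can differ only when $|a^\top\tilde W-x|\le D$. This has $P_c$-probability $o(\varepsilon)$, by Lemma A.5 when $D\le\rho_0$, and by (13) and (15) otherwise. Applying (7) at $x'=x+a^\top b_n$, we get
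$$P_c(a^\top W^c\le x)=P(a^\top W\le x')-\phi(x')\,a^\top b_n+o(\varepsilon).$$
By the local estimate in Lemma A.5, the right-hand side is $P(a^\top W\le x)+o(\varepsilon)$. ∎

**Remark.** The proof also applies with $q$ omitted from the criterion, since (11) then gives $D\le\rho_0$ on $\mathcal G$. So the maximiser of $\mathcal L_n-\log p$ satisfies Proposition 3.3 as well. The data-dependent probability $q$ need not be computed to achieve second-order accuracy.

## 4 Application to standard covariance models

### 4.1 Variance parameter

Let $k_\theta=\sigma^2k_1$, with $\theta=\sigma^2$ in a compact interval of $(0,\infty)$ and true value $\sigma_*^2$. The kernel $k_1$ is known and need not be stationary.

**Proposition 4.1.** *Assume Conditions 2.1 and 2.4, and let $\beta=\sigma_*^2(\log p)'(\sigma_*^2)$. Then:*

1. *$n(\hat\sigma^2_{\rm CMLE}-\hat\sigma^2_{\rm MLE})\to-2\beta\sigma_*^2$ in $L^1(P_c)$.*
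2. *$E_c[\hat\sigma^2_{\rm MLE}]=\sigma_*^2(1+2\beta/n)+o(1/n)$, whereas $E_c[\hat\sigma^2_{\rm CMLE}]=\sigma_*^2+o(1/n)$.*
3. *The Kolmogorov distance from the $P_c$-law of $n\hat\sigma^2/\sigma_*^2$ to the $\chi^2_n$ law is $|\beta|/\sqrt{\pi n}+o(n^{-1/2})$ for the MLE, and $o(n^{-1/2})$ for the CMLE.*

*For the constraint $y_-\le Y\le y_+$, with $y_-<0<y_+$ and at least one finite bound, we have $\beta<0$. For positivity, monotonicity or convexity, we have $\beta=0$.*

*Proof.* Here $M_\theta=(\sigma^2/\sigma_*^2)\mathrm{Id}$ and $I_n=n/(2\sigma_*^4)$. So Conditions 2.2 and 2.3 hold, and $b_n=\beta\sqrt{2/n}$. The MLE is the projection onto $\Theta$ of $\sigma_*^2|z|^2/n$, and the projection is active with exponentially small probability. The three statements follow from Propositions 3.2 and 3.3.

For the bound constraint, $t\mapsto\log P(Y\in t\mathcal E)$ is concave on $(0,\infty)$, because Gaussian measures are log-concave (Borell, 1974). It is negative and tends to zero at infinity, so its derivative at $t=1$ is positive. As $p(\sigma^2)=P(Y\in(\sigma_*/\sigma)\mathcal E)$, we get $\beta<0$. If $\mathcal E$ is a cone, then $p$ is constant. ∎

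These two cases agree with Figures 1 and 2 of Bachoc et al. (2019). The proposition covers the squared exponential kernel, which is excluded by the spectral assumptions of that paper and of López-Lopera et al. (2018).

### 4.2 Matérn models with several parameters

Fix $\nu>\kappa$. For $\theta=(\theta_0,\dots,\theta_d)\in\Theta\subset(0,\infty)^{d+1}$, consider the spectral densities
$$f_\theta^{\rm sep}(\omega)=\theta_0\prod_{i=1}^d(\theta_i^2+\omega_i^2)^{-\nu-1/2},\qquad f_\theta^{\rm geo}(\omega)=\Big(\theta_0+\sum_{i=1}^d\theta_i\omega_i^2\Big)^{-\nu-d/2}.$$
These are the separable and the geometrically anisotropic Matérn models. Each is a reparametrisation of the family with one variance and $d$ length-scales studied by López-Lopera et al. (2018).

**Proposition 4.2.** *Conditions 2.2–2.4 hold in the following cases. Hence Propositions 3.2 and 3.3 apply to every strictly feasible combination of boundedness, monotonicity and convexity constraints of order at most $\kappa$.*

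1. *The separable model with $d\ge2$, on a product design with $N_i$ points along axis $i$ and $h_n=O(n^{-c})$. Then*
$$|v|_n^2\asymp nv_0^2+\sum_{i=1}^d(n/N_i)v_i^2 .$$
2. *The anisotropic model on any design with $h_n=O(n^{-1/d})$, where $\theta_0$ is estimated if $d\ge4$ and is known (so that $v_0=0$) if $d\le3$. Then*
$$|v|_n^2\asymp v_0^2\sum_{j\le n}j^{-4/d}+n\sum_{i=1}^dv_i^2 .$$

The proof is in Appendix B. The information orders in the second case match those of Castruccio (2026) for the unconstrained problem.

## 5 Conclusions

Inequality constraints shift the MLE by $I_n^{-1}\nabla\log p(\theta^*)$ at second order, and the constrained likelihood cancels this shift. Given the constraints, every linear combination of the CMLE has, up to $o(\varepsilon_n)$, the distribution function that the same combination of the MLE has without constraints. For a variance under bounds on either side of the mean, the improvement over the MLE is strict.

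The results do not cover non-microergodic parameters, such as the isotropic Matérn range in dimension at most three (Zhang, 2004). They also leave out unknown smoothness and noisy observations. When the parameters converge at different rates, the remainder is governed by the slowest one. Comparing mean squared errors would require one more term of the expansion.

## Appendix A. Lemmas for the second-order expansions

Lemmas A.1 and A.2 use only Condition 2.1. Lemmas A.4–A.7 use the assumptions of Proposition 3.2.

**Lemma A.1.** *Let $L,T$ be bounded operators on $\mathbb H$ with $\|L^{-1}\|_{\rm op}\le C$. For all $j$ and $\tau>0$,*
$$E\big[\|T\xi\|\mathbf 1_{|G_j(L\xi)|\le\tau}\big]\le C\tau E\|T\xi\|,\qquad E\big|\mathbf 1_{\mathcal E}(L\xi+T\xi)-\mathbf 1_{\mathcal E}(L\xi)\big|\le CE\|T\xi\| .$$

*Proof.* Let $e=L^{-1}g_j/|L^{-1}g_j|$, $\zeta=\xi(e)$ and $\xi^\circ=\xi-\zeta e$. Then $\zeta$ is standard normal and independent of $\xi^\circ$. The continuous map $t\mapsto G_j(L\xi^\circ+tLe)$ increases at rate at least $c$. It has a unique zero $t_0=t_0(\xi^\circ)$, and $|G_j(L\xi)|\ge c|\zeta-t_0|$. Also,
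$$\|T\xi\|\le\|T\xi^\circ\|+|\zeta|\,\|Te\|,\qquad E\|T\xi^\circ\|+\|Te\|\le CE\|T\xi\|,$$
the second bound by Jensen's inequality. The first claim follows by integrating over $\zeta$, since $(1+|t|)\phi(t)$ is bounded.

If the two indicators differ, then $|G_j(L\xi)|\le\|T\xi\|$ for some $j$. This forces $c|\zeta-t_0|\le2\|T\xi^\circ\|$ or $|\zeta-t_0|\le s|\zeta|$, where $s=2\|Te\|/c$. The first event has probability at most $CE\|T\xi^\circ\|$. For $s\le1/2$, the second confines $\log|\zeta|$, given $\xi^\circ$, to an interval of length at most $4s$. Since $\log|\zeta|$ has a bounded density, this event has probability at most $Cs$. The same bound is trivial for $s>1/2$. ∎

**Lemma A.2.** *Let $w=T\xi$ with $T$ of finite rank. Let $\Psi$ be a Lipschitz function of a polynomial in $z$, with $|\Psi|\le1$. Then*
$$\big|E[F(\Psi\delta(w)-\partial_w\Psi)]\big|\le CE\|w\| .$$

*Proof.* Let $F_\tau=\prod_j\min\{1,(1+G_j(Y)/\tau)_+\}$, so that $F_\tau\to F$ as $\tau\downarrow0$. Condition on the part of $\xi$ orthogonal to $\mathbb H_n$ and to the ranges of $T$ and $T^*$. Then $F_\tau$ is a Lipschitz function of finitely many Gaussian coordinates, and almost everywhere
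$$|\partial_wF_\tau|\le\tau^{-1}\|w\|\sum_j\mathbf 1_{|G_j(Y)|\le\tau}.$$
Integration by parts gives $E[F_\tau(\Psi\delta(w)-\partial_w\Psi)]=E[\Psi\partial_wF_\tau]$. Apply Lemma A.1 and let $\tau\downarrow0$. ∎

The next lemma is a quantitative form of the consistency argument of López-Lopera et al. (2018).

**Lemma A.3.** *If $p_{\min}=\inf_\Theta p>0$, then for every design and every $t\ge0$,*
$$P_c\big(\mathcal L_n(\hat\theta_{\rm CMLE})<\mathcal L_n(\theta^*)-t\big)\le e^{-t}/p_{\min}.$$

*Proof.* Since $q\le1$ and $\mathcal L_n^c(\hat\theta_{\rm CMLE})\ge\mathcal L^c_n(\theta^*)$, the event implies $q(\theta^*)\le s:=e^{-t}p_*/p_{\min}$. Moreover, $P_c(q(\theta^*)\le s)=E[q(\theta^*)\mathbf 1_{q(\theta^*)\le s}]/p_*\le s/p_*$. ∎

**Lemma A.4.** *Let $\Delta=\nabla\ell(0)$.*

1. *The $L^r$ norms of $W$ and $FW^c$ are at most $Cr^2$.*
2. *For each fixed $\gamma$, $\sup_{|u|\le\lambda^\gamma}|\nabla^2\ell(u)+\mathrm{Id}|=\tilde O(\varepsilon)$.*
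3. *The components of $\Delta$ are diffuse forms, and $\operatorname{Cov}\Delta=\mathrm{Id}$. There is a vector $\mathbf V$ with components in $\mathcal P$ such that $W-\Delta-\varepsilon\mathbf V$ is $\tilde O(\varepsilon^2)$, and is $o(\varepsilon)$ in $L^1$.*

*Proof.* Put $A_u=\mathrm{Id}-M_u^{-1}$. Then $\ell=X-\mathcal K$, where
$$X(u)=\tfrac12(z^\top A_uz-\operatorname{tr}A_u),\qquad\mathcal K(u)=\tfrac12(\operatorname{tr}M_u^{-1}-n+\log\det M_u).$$
The spectrum of $M_u$ lies in $[c,C]$. By Conditions 2.2 and 2.3, derivatives in $u$ of order $m\ge1$ satisfy

$$\|\nabla^mM_u\|_{\rm op}\le C_m\varepsilon^m,\qquad\|\nabla^mM_u\|_F\le C_m\varepsilon^{m-1}.\tag{16}$$

The same bounds hold for $M_u^{-1}$ and $M_u^{-2}$, by the product rule. Also, $\|M_u-\mathrm{Id}\|_F\asymp|u|$, and so $\mathcal K(u)\ge c|u|^2$. From $\partial\mathcal K=\frac12\operatorname{tr}[(M^{-1}-M^{-2})\partial M]$ we get
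$$\nabla\mathcal K(0)=0,\qquad\nabla^2\mathcal K(0)=\mathrm{Id},\qquad|\nabla^m\mathcal K(u)|\le C\varepsilon^{m-2}(1+\varepsilon|u|)\quad(m=3,4).$$

For $n$ large, every unit cube meeting $\mathcal U$ lies in the image of $\Theta'$. On such a cube, hypercontractivity, (16) and Sobolev's inequality give

$$\big\|\sup|\nabla^mX|\big\|_{L^r}\le Cr\varepsilon^{m-1}\qquad(m=1,2,3).\tag{17}$$

Covering the ball by $O(\lambda^C)$ cubes proves statement 2.

Let $\Xi=\sup_{\mathcal U}|\nabla X(u)|(1+|u|)^{-1/2}$. Summing $r$th moments over lattice cubes gives $\|\Xi\|_{L^r}\le Cr$ for large $r$, and hence for all $r\geq1$. As $\mathcal U$ is convex,
$$\ell(u)\le-c|u|^2+\Xi(1+|u|)^{3/2}.$$
For $t\ge0$, the inequality $\ell(u)\ge-t$ therefore implies $|u|\le C(1+\Xi^2+\sqrt t)$. We have $\ell(W)\ge0$, and $p_{\min}>0$ by Proposition 3.1. Statement 1 follows from Lemma A.3.

Outside a negligible event, $W$ is thus interior to $\mathcal U$. Taylor's formula and (17) give
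$$0=\nabla\ell(W)=\Delta-W+\nabla^2X(0)W-\tfrac12\nabla^3\mathcal K(0)[W,W]+\tilde O(\varepsilon^2).$$
Hence $W=\Delta+\tilde O(\varepsilon)$. Substituting this back gives $W=\Delta+\varepsilon\mathbf V+\tilde O(\varepsilon^2)$, with
$$\varepsilon\mathbf V=\nabla^2X(0)\Delta-\tfrac12\nabla^3\mathcal K(0)[\Delta,\Delta].$$
By (16), the entries of $\Delta$ and of $\nabla^2X(0)/\varepsilon$ are diffuse forms. The covariance of $\Delta$ is the identity by the definition of $I_n$. The remainder is bounded in $L^2$, so the negligible event contributes $o(\varepsilon)$ to its $L^1$ norm. ∎

**Lemma A.5.** *For a unit vector $a$, write $a^\top\Delta=\frac12(z^\top Az-\operatorname{tr}A)$, $w=\frac12Az$, $V=a^\top\mathbf V$ and $U=a^\top\Delta+\varepsilon V$. Then $\delta(w)=a^\top\Delta$, and $\partial_wU=1+\varepsilon V'$ with $V'\in\mathcal P$. Uniformly in $a$, $x$ and $\rho>0$,*
$$P(U\le x)=\Phi(x)+O(\varepsilon),\qquad P(x<U\le x+\rho)=\Phi(x+\rho)-\Phi(x)+o(1)(\rho+\varepsilon).$$
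*The events $\{U\le x\}$ and $\{a^\top W\le x\}$ differ with probability $o(\varepsilon)$. Hence both estimates also hold for $a^\top W$.*

*Proof.* The derivative along $w$ of a diffuse form with matrix $B$ is $\frac12z^\top BAz$. This is the bounded constant $\frac12\operatorname{tr}(BA)$ plus $\varepsilon$ times a diffuse form. So $\partial_w$ maps $\mathcal P$ into itself. Since $\frac12\operatorname{tr}A^2=1$, the formula for $\partial_wU$ follows.

By (6) and integration by parts,
$$P(U\le x)-\Phi(x)=-\varepsilon E[\psi'(U)V'+\psi(U)V]=O(\varepsilon).$$
As $U$ is bounded in $L^2$, it follows that $E[a^\top\Delta\,\mathbf 1_{U>t}]=\phi(t)+o(1)$ uniformly in $t$. Integration by parts with the primitive of $\mathbf 1_{(x,x+\rho]}$ gives
$$E[(1+\varepsilon V')\mathbf 1_{x<U\le x+\rho}]=\int_x^{x+\rho}E[a^\top\Delta\,\mathbf 1_{U>t}]\,dt .$$
Since $\varepsilon V'=\tilde O(\varepsilon)$ and $V'$ is bounded in $L^2$, this proves the local estimate. The last claim follows from it and from $a^\top W-U=\tilde O(\varepsilon^2)$. ∎

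**Lemma A.6.** *Let $\Psi=g(V_1,\dots,V_l)$ with $l$ fixed and $V_i\in\mathcal P$, where $g$ is locally Lipschitz and $|g|+|\nabla g|$ is bounded by a fixed polynomial. Let $Z$ be bounded in $L^4$ and be a function of a bounded number of variables $\xi(e)$, where the vectors $e$ may depend on $n$. Then $\operatorname{Cov}(\Psi,Z)\to0$ and $\operatorname{Cov}(\Psi,ZF)\to0$, uniformly under these bounds.*

*Proof.* Let $\Pi$ project onto the span of the vectors $e$. The Gaussian Poincaré inequality and (5) give
$$\operatorname{Var}E(\Psi\mid\Pi\xi)\le E|\Pi\nabla_z\Psi|^2=O(\varepsilon^2),$$
which proves the first claim. For fixed $m$, this claim applies to $ZF_m$, where $F_m=\mathbf 1_{\mathcal E}(\Pi_m\xi)$. Lemma A.1 gives $E|F-F_m|\le C\eta_m$, so $\|Z(F-F_m)\|_{L^2}\le C\eta_m^{1/4}$. Let $m\to\infty$. ∎

**Lemma A.7.** *Let $\tilde W=W-b_n$. For $\rho>0$, the oscillation of $q$ on $\{u\in\mathcal U:|u-\tilde W|\le\rho\}$ is bounded by a $z$-measurable variable $\omega(\rho)$ such that, uniformly in $\rho$, $a$ and $x$,*
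$$
\begin{aligned}
E[\omega(\rho)]&\le\lambda^C\varepsilon\eta(\rho+\varepsilon)+O(\varepsilon^{10}),\\
E\big[\omega(\rho)\mathbf 1_{|a^\top\tilde W-x|\le\rho}\big]&\le\lambda^C\varepsilon\eta(\rho+\varepsilon)^2+O(\varepsilon^{10}).
\end{aligned}
$$

*Proof.* Let $\mathcal S_j$ be the event that $G_j(Y_u)=0$ for some $u$ in the stated set. Outside $\bigcup_j\mathcal S_j$, the indicator $\mathbf 1_{\mathcal E}(Y_u)$ is constant on this convex set. By (3), we may take $\omega(\rho)=\sum_jP(\mathcal S_j\mid z)$.

Fix $j$, and let $e=g_j/|g_j|$, $\zeta=\xi(e)$ and $\xi^\circ=\xi-\zeta e$. Let $u^\circ$ be the score $\Delta$ computed from $z-\zeta\Pi_ne$ in place of $z$. It depends on $\xi^\circ$ only. This replacement changes a diffuse form by
$$-\zeta\langle Az,e\rangle+\tfrac12\zeta^2\langle Ae,e\rangle=\tilde O(\varepsilon).$$
By Lemma A.4 and (4), outside a negligible event that does not depend on $\rho$, $a$ or $x$,
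$$|u^\circ|\le\lambda^C,\qquad|\tilde W-u^\circ|\le\lambda^C\varepsilon,\qquad\sup_{\mathcal U}\|\nabla_uY_u\|\le\lambda^C\varepsilon\eta .$$
The event $\mathcal S_j$ then implies

$$|G_j(Y_{u^\circ})|\le\lambda^C\varepsilon\eta(\rho+\varepsilon).\tag{18}$$

Condition on $\xi^\circ$, with $|u^\circ|\le\lambda^C$. Then $Y_{u^\circ}$ is affine in $\zeta$, with direction $e+Q_nT_{u^\circ}e$, and $\|Q_nT_{u^\circ}e\|\le C\varepsilon|u^\circ|\to0$. By Condition 2.1, $G_j(Y_{u^\circ})$ increases in $\zeta$ at rate at least $1/(2|g_j|)$ for $n$ large. So (18) has conditional probability at most $\lambda^C\varepsilon\eta(\rho+\varepsilon)$. This proves the first bound.

Outside the same negligible event, $|a^\top\tilde W-x|\le\rho$ implies $|a^\top u^\circ-x|\le\rho+\lambda^C\varepsilon$. The latter event depends on $\xi^\circ$ only. Since $u^\circ-W=\tilde O(\varepsilon)$, Lemma A.5 bounds its probability by $\lambda^C(\rho+\varepsilon)$. Multiplying by the conditional probability of (18) proves the second bound. ∎

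## Appendix B. Matérn models: proof of Proposition 4.2

Take $\Theta'$ with compact closure in the positive orthant, and write $f=f_{\theta^*}$. The bounds $f_\theta\ge cf$ and $|\partial^\alpha f_\theta|\le C_\alpha f$ give Condition 2.2. Since $\nu>\kappa$, the paths are in some $C^{\kappa,\tau}$, which gives Condition 2.4.

It suffices to prove the two inequalities of Condition 2.3 with $|v|_n^2$ replaced by its claimed equivalent. Letting $\theta\to\theta^*$ then proves the equivalence, which implies $\varepsilon_n\to0$.

For an even function $g$ with $|g|\le Cf$, let $M[g]$ be defined like $M_\theta$, with $g$ in place of $f_\theta$. Its Rayleigh quotients are $\int(g/f)\,d\varrho_a$ for $a\in\mathbb C^n\setminus\{0\}$, where $\varrho_a$ is the probability measure proportional to
$$\Big|\sum_ja_je^{-\mathrm i\omega^\top x_j}\Big|^2f(\omega)\,d\omega .$$
If $|g|\le g'$, then $\|M[g]\|_F\le\|M[g']\|_F$, because $\operatorname{tr}(M[g'-g]M[g'+g])\ge0$. We write $\mu_j$ for the $j$th largest singular value.

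**Anisotropic model: upper bound.** Let $s=\nu+d/2$ and $M'=M[f/(1+|\omega|^2)]$. The spectral densities $f$ and $f/(1+|\omega|^2)$ have reproducing kernel Hilbert spaces $H^s(\mathbb X)$ and $H^{s+1}(\mathbb X)$, up to equivalent norms. The matrix $M'$ is a compression of $\iota\iota^*$, where $\iota$ embeds the second space in the first. Since $\mu_j(\iota)\le Cj^{-1/d}$ (Edmunds and Triebel, 1996), every design satisfies

$$\mu_j(M')\le Cj^{-2/d}.\tag{19}$$

Every derivative of $f_\theta$ that involves $\theta_0$ is bounded by $Cf/(1+|\omega|^2)$. The other derivatives are bounded by $Cf$. This gives the upper bound.

**Anisotropic model: frequency localisation.** Fix a small $\gamma>0$ and a unit vector $e$. We claim that, for $K_0\le K\le c/h_n$, there is a subspace of $\mathbb C^n$ of dimension at least $cK^d$ on which

$$\varrho_a\big(B(Ke,2\gamma K)\big)\ge1-\gamma .\tag{20}$$

Here $K_0$ and $c$ depend on $\gamma$. Take $\chi\in C_c^\infty((0,1)^d)$ equal to one on $[1/4,3/4]^d$, and consider
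$$\varphi(x)=\chi(x)\sum_{\omega\in4\pi\mathbb Z^d\cap B(Ke,\gamma K)}c_\omega e^{\mathrm i\omega^\top x}.$$
These functions form a space of dimension at least $cK^d$, and $\|\varphi\|_{L^2}^2\asymp\sum|c_\omega|^2$. Outside $B(Ke,2\gamma K)$, the $L^2$ norm of $\hat\varphi$ is $O(K^{-N})\|\varphi\|_{L^2}$ for every $N$. Thus $\|\hat\varphi\|_{L^2(f)}\ge cK^{-s}\|\varphi\|_{L^2}$, and the proportion of this norm outside the ball tends to zero as $K\to\infty$.

The functional $g\mapsto\int\varphi g$ on the complexification of $\mathbb H$ has norm $\|\hat\varphi\|_{L^2(f)}$. Its distance to the span of the evaluations at the design points equals its norm on the functions that vanish there. For $s>d/2$ and $h_n$ small, such functions satisfy $\|g\|_{L^2}\le Ch_n^s\|g\|_{H^s}$ (Narcowich et al., 2005; Arcangéli et al., 2007). Projecting the functional onto that span therefore causes a relative error of at most $C(h_nK)^s$ in $L^2(f)$. For $K_0$ large and $c$ small, the projection is injective and (20) follows.

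**Anisotropic model: lower bound.** By (20), the min–max principle and $h_n=O(n^{-1/d})$, we have $\mu_j(M')\ge cj^{-2/d}$ for $j\le cn$. Put $t_0=|\theta_0-\theta_0^*|$ and $t_1=\max_{i\ge1}|\theta_i-\theta_i^*|$. Write
$$D=M_\theta-\mathrm{Id}=D_0+D_1,\qquad D_0=M_{(\theta_0,\theta_1^*,\dots,\theta_d^*)}-\mathrm{Id}.$$
The function $g$ with $D_0=M[g]$ has constant sign, and $|g|\asymp t_0f/(1+|\omega|^2)$. So $\mu_j(D_0)\asymp t_0\mu_j(M')$.

The function $g$ with $D_1=M[g]$ satisfies $|g|\le Ct_1f$. Let $e$ be the coordinate vector at which $t_1$ is attained. On $B(Ke,2\gamma K)$, this $g$ has constant sign and $|g|\ge ct_1f$, with $c$ independent of small $\gamma$. Applying (20) with $\gamma$ small and $K\asymp n^{1/d}$ gives $\mu_{2j_0}(D_1)\ge ct_1$ for some $j_0\asymp n$.

Suppose first that $t_1\ge C_1t_0n^{-2/d}$, with $C_1$ large. Weyl's inequality and (19) give
$$\mu_{j_0}(D)\ge\mu_{2j_0}(D_1)-\mu_{j_0}(D_0)\ge ct_1 .$$
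So $\|D\|_F\ge c\sqrt n\,t_1\ge c\|D_1\|_F$, and hence also $\|D\|_F\ge c\|D_0\|_F$. Otherwise, for $j\le c'n$ with $c'$ small,
$$\mu_j(D)\ge\mu_j(D_0)-Ct_1\ge ct_0j^{-2/d},$$
while $nt_1^2\le C_1^2t_0^2n^{1-4/d}$. In both cases,
$$\|D\|_F^2\ge c\Big(t_0^2\sum_{j\le n}j^{-4/d}+nt_1^2\Big).$$

**Separable model.** Here $M_\theta=t_0\bigotimes_iB_i(\theta_i)$, where $t_0=\theta_0/\theta_0^*$ and $B_i$ is the normalised covariance matrix of the $i$th one-dimensional factor. By (19) in dimension one, every derivative of $B_i$ of positive order has a bounded Frobenius norm. Since $\|B_i\|_F\le C\sqrt{N_i}$, the upper bound follows.

For the lower bound, write $B_i=t_i\mathrm{Id}+B_i^\circ$ with $\operatorname{tr}B_i^\circ=0$. Then $t_i\in[c,C]$ and $|t_i-1|\le C|\theta_i-\theta_i^*|/\sqrt{N_i}$. The terms of the expanded tensor product are orthogonal, so
$$\|M_\theta-\mathrm{Id}\|_F^2\ge n(t_0t_1\cdots t_d-1)^2+c\sum_i(n/N_i)\|B_i^\circ\|_F^2 .$$
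Choose two points on axis $i$ at distance between $1/2$ and $1$. Their correlations under $\theta_i$ and $\theta_i^*$ differ by at most $C\|B_i^\circ\|_{\rm op}$. They differ by at least $c|\theta_i-\theta_i^*|$, because the Matérn correlation has a negative derivative on $(0,\infty)$. Thus $\|B_i^\circ\|_F\ge c|\theta_i-\theta_i^*|$. Finally,
$$n(t_0-1)^2\le2n(t_0t_1\cdots t_d-1)^2+C\sum_i(n/N_i)(\theta_i-\theta_i^*)^2,$$
which completes the lower bound. ∎

## References

Arcangéli, R., López de Silanes, M. C. and Torrens, J. J. (2007). An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. *Numer. Math.*, 107.

Bachoc, F., Lagnoux, A. and López-Lopera, A. F. (2019). Maximum likelihood estimation for Gaussian processes under inequality constraints. *Electron. J. Stat.*, 13. arXiv:1804.03378.

Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.*, 12.

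Castruccio, S. (2026). Efficient estimation for Gaussian fields under infill asymptotics: a unified theory. arXiv:2612.19977.

Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer.

Davydov, Yu. A., Lifshits, M. A. and Smorodina, N. V. (1998). *Local Properties of Distributions of Stochastic Functionals*. American Mathematical Society.

Edmunds, D. E. and Triebel, H. (1996). *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge University Press.

Hytönen, T., van Neerven, J., Veraar, M. and Weis, L. (2017). *Analysis in Banach Spaces, Volume II*. Springer.

Kaufman, C. G. and Shaby, B. A. (2013). The role of the range parameter for estimation and prediction in geostatistics. *Biometrika*, 100.

Landers, D. and Rogge, L. (1986). Second-order approximation in the conditional central limit theorem. *Ann. Probab.*, 14.

Loh, W.-L. (2005). Fixed-domain asymptotics for a subclass of Matérn-type Gaussian random fields. *Ann. Statist.*, 33.

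López-Lopera, A. F., Bachoc, F., Durrande, N. and Roustant, O. (2018). Finite-dimensional Gaussian approximation with linear inequality constraints. *SIAM/ASA J. Uncertain. Quantif.*, 6. arXiv:1710.07453.

Maatouk, H. and Bay, X. (2017). Gaussian process emulators for computer experiments with inequality constraints. *Math. Geosci.*, 49.

Narcowich, F. J., Ward, J. D. and Wendland, H. (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.*, 74.

Nourdin, I. and Peccati, G. (2009). Stein's method and exact Berry–Esseen asymptotics for functionals of Gaussian fields. *Ann. Probab.*, 37.

Qaqish, A., Banerjee, S. and Li, D. (2026). Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel. arXiv:2610.10080.

Rényi, A. (1958). On mixing sequences of sets. *Acta Math. Acad. Sci. Hungar.*, 9.

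Simas, A. B. and Wallin, J. (2026). Local asymptotic normality for spectral-tail likelihoods under fixed-domain sampling. arXiv:2610.09105.

Ying, Z. (1993). Maximum likelihood estimation of parameters under a spatial sampling scheme. *Ann. Statist.*, 21.

Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *J. Amer. Statist. Assoc.*, 99.
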